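# OPTIMAL KERNELS FOR CURVES WITH A BOUNDED $p$TH DERIVATIVE

Claude

*Autonomous unpublished manuscript*

We consider the maximal integrated mean square error (IMSE) in estimating a regression function, or its derivative of order $\nu<p$, from equally spaced data when $|f^{(p)}|\le L$. The minimax risk of linear estimators is shown to have an exact asymptotic constant, which belongs to a unique kernel. It is Pinsker's constant with $L^2$ replaced by $\kappa L^2$, where $8/\pi^2<\kappa<1$ and $\kappa-8/\pi^2$ is exponentially small in $p-\nu$. We obtain no closed form for $\kappa$, but for $\nu=0$ and $p\ge2$ an explicit kernel is within 2% of the linear optimum. With normal errors, linear estimators are never asymptotically minimax, and for $\nu=0$ their loss of efficiency is of exact order $1/p$. The main tool is a sharp bound on the power that a bounded signal can place in a narrow frequency band.

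*AMS subject classifications.* 62G08, 62C20, 60G10.

*Key words and phrases.* Optimal kernel, Hölder class, minimax risk, Pinsker's constant, boundary kernel.

## 1. Introduction.

A kernel estimate of a curve requires a weight function, and one would like to deduce it from what is known about the curve. The usual assumption is a bound on some derivative, and the usual measure of error is the IMSE. This paper asks which kernel is best for that assumption and that measure.

The observations are

$$y_j=f(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j=1,\dots,n, \tag{1}$$

where the errors are uncorrelated, with mean 0 and variance $\sigma^2$. The curve lies in the Hölder class
$$\mathcal F=\{f\in C^p[0,1]:\|f^{(p)}\|_\infty\le L\}.$$
Fix an integer $0\le\nu<p$. The maximal risk of an estimate $g_n$ of $f^{(\nu)}$ is
$$R(g_n)=\sup_{f\in\mathcal F}E\int_0^1(g_n-f^{(\nu)})^2 .$$
Let $R_n^L$ be its infimum over linear estimates $\sum_jw_j(x)y_j$. When the errors are independent and normal, let $R_n$ be its infimum over all estimates. Throughout,

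$$q=p-\nu,\quad \alpha=\frac{2\nu+1}{2p+1},\quad b_n=\Big(\frac{\sigma^2}{nL^2}\Big)^{1/(2p+1)},\quad \rho_n=L^2b_n^{2q},\quad\kappa_0=\frac8{\pi^2}.$$

The optimal rate is $\rho_n$ [Stone (1982)]. For the larger, Sobolev, class $\int(f^{(p)})^2\le L^2$, the constant given by the theory of Pinsker (1980) is

$$P=\frac{\gamma_0^{1-\alpha}}{\alpha},\qquad \gamma_0=\frac{q}{\pi(p+\nu+1)(2p+1)}. \tag{2}$$

Our results for $\mathcal F$ are these.

1. $R_n^L/\rho_n$ converges to a constant $C$, the value of a variational problem with a unique solution. Every asymptotically best linear estimator behaves, in mean square, like the corresponding kernel. Boundary kernels obtained by scaling a fixed function come arbitrarily close to $C$.
2. $C=\kappa^\alpha P$, where $\kappa_0<\kappa<1$. The difference $\kappa-\kappa_0$ is bounded above and below by exponentially decreasing functions of $q$, uniformly in $\nu$.
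3. For $\nu=0$ and every $p\ge2$, the kernel with Fourier transform $(1-|\omega|^{p+1/10})_+$, at its best bandwidth, has a constant within 2% of $C$.
4. For normal errors, $\limsup R_n/R_n^L<1$. If $\nu=0$, all limit points of $1-R_n/R_n^L$ lie between two positive multiples of $1/p$.

The classical optimal kernels are those of Epanechnikov (1969) and Gasser, Müller and Mammitzsch (1985). They minimize the asymptotic IMSE at a fixed curve, under conditions on the moments and sign changes of the kernel. Messer and Goldstein (MG) (1993) worked in model (1) with $f\in C^p$, and derived a family of boundary kernels from the Green's function of a smoothing spline. They showed that their estimate has squared bias $o(b^{2q})$ at each fixed $f$, though not uniformly. A comparison at fixed $f$ therefore cannot select a kernel for $C^p$, and this leads to the maximal risk.

Exact minimax constants are known in the neighboring problems. For IMSE over Sobolev classes see Pinsker (1980), Nussbaum (1985), Speckman (1985) and Efromovich (1998), and for recent refinements Allard (2025). For Hölder classes under sup norm loss see Korostelev (1993) and Donoho (1994). For linear estimation at a point see Donoho and Liu (1991), Zhao (1997), Gao (2018) and Armstrong and Kolesár (2020).

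The work closest to ours is that of Donoho, Liu and MacGibbon (1990) and Donoho and Johnstone (1998). They treat hyperrectangles and Besov bodies, where nonlinear estimators also improve on linear ones. A hyperrectangle of wavelet coefficients describes $\mathcal F$ only up to an equivalence of norms, however, and so does not give its constant or its kernel. To our knowledge these have not been determined.

The difficulty is easy to describe. Away from the boundary, the integrated squared bias of a kernel estimate has the form $\int M\,dS$, where $M$ depends on the kernel and $S$ is the power spectrum of $f^{(p)}/L$. A Sobolev bound restricts only the mass of $S$, so the worst case is $\sup M$. A uniform bound restricts the shape of $S$ as well, and the possible spectra have no simple description. The key fact, Theorem 4.1, is that the largest possible power in a narrow band is exactly that of a square wave, $8/\pi^2$.

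Section 2 defines the criterion and the kernels, and Section 3 states the statistical results. The inequalities for bounded signals are in Section 4. Section 5 evaluates the bounds, and the proofs are collected in Section 6.

## 2. Formula for the kernel.

We write $\hat\phi(\omega)=\int\phi(x)e^{-i\omega x}\,dx$.

### 2.1. The criterion.

Let $\mathcal B$ be the unit ball of real $L^\infty(\mathbb R)$. It is compact and metrizable in the weak* topology. A *signal* is a random element $U$ of $\mathcal B$ whose law is invariant under translation. By Bochner's theorem it has an even spectral measure $S$, of mass at most 1, with
$$E\Big|\int U\phi\Big|^2=\int|\hat\phi|^2\,dS,\qquad \phi\in L^1 .$$
Let $\mathcal D$ be the set of densities of the absolutely continuous measures that arise in this way.

A *filter* is a complex function $\lambda$ with $V(\lambda)<\infty$, where

$$V(\lambda)=\frac1{2\pi}\int\omega^{2\nu}|\lambda|^2\,d\omega,\qquad M_\lambda(\omega)=\frac{|1-\lambda(\omega)|^2}{\omega^{2q}},\qquad B(\lambda)=\sup_{s\in\mathcal D}\int M_\lambda s\,d\omega .$$

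The corresponding kernel for estimating $f^{(\nu)}$ has Fourier transform $(i\omega)^\nu\lambda(\omega)$. Put

$$J(\lambda)=V(\lambda)+B(\lambda),\qquad C=\inf_\lambda J(\lambda). \tag{3}$$

The set $\mathcal D$ is invariant under changes of scale. Replacing $\lambda(\omega)$ by $\lambda(h\omega)$, which is a change of bandwidth, therefore multiplies $V$ by $h^{-2\nu-1}$ and $B$ by $h^{2q}$. Hence

$$\inf_\lambda\{V(\lambda)+\gamma B(\lambda)\}=\gamma^\alpha C,\qquad\gamma>0. \tag{4}$$

### 2.2. The boundary kernel.

Let $\mathcal K$ be the set of real, even, compactly supported $C^\infty$ functions $k$ with $\int k=1$ and $\int x^jk=0$ for $0<j<p$. For $k\in\mathcal K$ define

$$H(x,t)=\sum_{j=1}^p(-1)^{j-1}\binom{p+1}{j+1}k\Big(x+\frac tj\Big),$$

$$K_b(x,t)=\frac1b\Big\{k\Big(\frac{x-t}b\Big)+H\Big(\frac xb,\frac tb\Big)+H\Big(\frac{1-x}b,\frac{1-t}b\Big)\Big\}. \tag{5}$$

This has the scaling form required by MG. The boundary terms come from the reflection formula of Hestenes (1941).

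Let $Ay(x)=n^{-1}\sum_jy_j\,\partial_x^\nu K_{b_n}(x,x_j)$, and let $\Pi y$ be the least squares polynomial of degree less than $p$. The estimate is

$$g_n=(\Pi y)^{(\nu)}+A(y-\Pi y). \tag{6}$$

The polynomial is removed first because $\mathcal F$ contains arbitrarily large polynomials, on which even a small quadrature error would matter.

### 2.3. Examples.

Pinsker's filter is $\lambda_P=(1-|\omega|^q)_+$, with $V(\lambda_P)=(1-\alpha)\gamma_0/\alpha$. Minimizing over the bandwidth gives, for any filter with $J(\lambda)<\infty$,

$$\inf_{h>0}J(\lambda(h\,\cdot))=\kappa(\lambda)^\alpha P,\qquad \kappa(\lambda)=B(\lambda)\Big\{\frac{V(\lambda)}{V(\lambda_P)}\Big\}^{2q/(2\nu+1)}. \tag{7}$$

Thus $C=\kappa^\alpha P$ with $\kappa=\inf_\lambda\kappa(\lambda)$. We shall use two modifications of $\lambda_P$:

$$\lambda_R(\omega)=(1-|\omega|^{q+1/10})_+,\qquad \lambda_F(\omega)=\begin{cases}1,&|\omega|<\theta,\\ \lambda_P(\omega),&|\omega|\ge\theta.\end{cases}$$

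Here $\theta=r^{-1/2}<1$, where $r$ is the absolute constant of Theorem 4.1. The second filter has a flat top, like those of Politis and Romano (1995).

## 3. Properties of the kernel.

Limits are taken as $n\to\infty$ with $p,\nu,L,\sigma$ fixed. The first theorem identifies $J$ as a risk.

**THEOREM 3.1.** *For $k\in\mathcal K$, the estimate (6) satisfies $R(g_n)/\rho_n\to J(\hat k)$. Its mean square error at $x$ is $O(\rho_n)$, uniformly in $x\in[0,1]$ and $f\in\mathcal F$.*

*If $\lambda$ is a real even filter with $J(\lambda)<\infty$, there are $k_l\in\mathcal K$ with $V(\hat k_l-\lambda)\to0$ and $\limsup_l B(\hat k_l)\le B(\lambda)$.*

The next theorem shows that no other linear method does better.

**THEOREM 3.2.** *The functional $J$ has a unique minimizer $\lambda^*$, up to null sets. It is even and takes values in $[0,1]$. Moreover,*
$$R_n^L/\rho_n\to C .$$
*If linear estimates $g_n=\sum_jw_{nj}(x)y_j$ satisfy $R(g_n)/\rho_n\to C$, then*

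$$\int_0^1\!\int_{|\omega|\le\pi nb_n}\Big|b_n^\nu\sum_jw_{nj}(x)e^{i\omega(x_j-x)/b_n}-(i\omega)^\nu\lambda^*(\omega)\Big|^2d\omega\,dx\to0. \tag{8}$$

We now evaluate $C=\kappa^\alpha P$.

**THEOREM 3.3.** *There is an absolute constant $c$ such that, for all $0\le\nu<p$,*

$$\kappa_0\Big(1+\frac{9^{-q}}{10}\Big)\le\kappa\le\kappa(\lambda_F)\le\kappa_0+c\,\theta^{q}. \tag{9}$$

*Also $\kappa<1=\kappa(\lambda_P)$, and*

$$\kappa(\lambda_R)\le\{\kappa_0+(1-\kappa_0)4^{-q}\}\,e^{3/(10q)}. \tag{10}$$

*If $\nu=0$ and $p\ge2$, then $\kappa(\lambda_R)^\alpha P<1.02\,C$.*

REMARK 1. Pinsker's kernel gains nothing from the uniform bound on $f^{(p)}$, because a polynomial of degree $p$ already produces its largest bias. Flattening the top of the filter removes that case, at a cost in variance that is exponentially small in $q$. The nearly least favorable curves are then the Euler splines, whose $p$th derivatives are square waves.

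REMARK 2. Our proof gives a value of $\theta$ very close to 1. Thus (9) describes large $q$, while (10) is the useful bound for small $q$.

Over a Sobolev class the best linear estimator is asymptotically minimax. This fails over $\mathcal F$.

**THEOREM 3.4.** *Let the errors be independent and normal. Then $\limsup R_n/R_n^L<1$ for all $0\le\nu<p$. If $\nu=0$, there are absolute constants $c_1,c_2>0$ such that, for every $p$,*

$$1-\frac{c_1}p\le\liminf\frac{R_n}{R_n^L}\le\limsup\frac{R_n}{R_n^L}\le1-\frac{c_2}p. \tag{11}$$

## 4. The spectrum of a bounded signal.

The problem of describing the covariances of processes with values $\pm1$ goes back to McMillan (1955). Shamai and Bar-David (1989) used restrictions on their spectra to bound the capacity of a channel. We need one family of examples and two inequalities.

Let $U(x)=\operatorname{sgn}\cos(\Omega x+\Phi)$, where $\Phi$ is uniform on $[0,2\pi]$ and $\Omega$ is independent of $\Phi$, with density $g$ on $(0,\infty)$. By the Fourier series of the square wave, $U$ has spectral density

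$$s(\omega)=\frac{\kappa_0}2\sum_{j=1,3,5,\dots}j^{-3}g(|\omega|/j). \tag{12}$$

Keeping the first term and varying $g$ gives, for even filters,

$$\kappa_0\|M_\lambda\|_\infty\le B(\lambda)\le\|M_\lambda\|_\infty . \tag{13}$$

A square wave places power $\kappa_0$ at one pair of frequencies. A band of positive width allows modulation of amplitude and phase, so one might expect it to hold more. It does not, if it is narrow.

**THEOREM 4.1.** *There is an absolute constant $r>1$ such that, for every signal and every $\omega_0>0$,*
$$S\{\omega:\omega_0\le|\omega|\le r\omega_0\}\le 8/\pi^2 .$$
*Equality holds for a square wave with uniform phase and frequency in the band.*

For explicit bounds we use a smooth weight in place of the band. Let

$$W(\omega)=\kappa_0\,\frac{(1+\omega^2)\cos^2(\pi\omega/2)}{(1-\omega^2)^2},\qquad W(\pm1)=1 .$$

**PROPOSITION 4.2.** *Every signal satisfies $\int W\,dS\le\kappa_0$. Moreover:*

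(a) *$W(\omega)\ge\omega^{1/5}$ and $W(\omega)>\kappa_0$ for $0<\omega\le1$;*

(b) *$W(\omega)^{1/2}\ge1-(\omega-1)^2/2$ for $0\le\omega\le2$, and $W(\omega)\ge\omega^{-2}$ for $1\le\omega\le2$.*

## 5. Numerical results.

The figures below evaluate proved bounds and involve no simulation. We take $\nu=0$. The lower bounds come from (9), and for $p=2$ from the sharper form (18). The upper bounds use $\lambda_R$, with (19) and (20).

| $p$ | 2 | 3 | 4 |
|---|---|---|---|
| Lower bound for $C/P$ | 0.963 | 0.970 | 0.976 |
| Upper bound for $C/P$ | 0.982 | 0.982 | 0.984 |

For $p=2$ we have $P=0.3992$, so $0.384<C<0.392$. Each of the following filters is taken at its best bandwidth.

| Filter, $p=2$ | $\kappa(\lambda)^{1/5}$ |
|---|---|
| Epanechnikov | 1.093 |
| MG, $\lambda=(1+\omega^4)^{-1}$ | between 1.038 and 1.051 |
| Pinsker | 1 |
| $\lambda_R$ | at most 0.982 |

For the Epanechnikov kernel, $V=3/5$ and $M_\lambda$ has its maximum $1/100$ at the origin. The constant signal and Lemma 6.1(a) give $B=1/100$.

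For the MG kernel, $V=3/(8\sqrt2)$. On $[0,2]$,
$$(4M_\lambda)^{1/2}=1-\frac{(\omega-1)^2(\omega+1)^2}{1+\omega^4}\le1-\frac{(\omega-1)^2}2,$$
and $4M_\lambda\le1/4$ for $\omega\ge2$. Hence $4M_\lambda\le\frac34W+\frac14$. Proposition 4.2 and (13) give $\kappa_0\le4B\le\frac34\kappa_0+\frac14$.

Under maximal IMSE, then, the interior MG kernel is better than the classical optimal kernel, and neither is best.

## 6. Proofs of Theorems.

We begin with the inequalities of Section 4, after two lemmas.

**LEMMA 6.1.** (a) *If $M\ge0$ is bounded and continuous, then $\sup_{s\in\mathcal D}\int Ms=\sup_S\int M\,dS$, the latter supremum being over all signals.*

(b) *If $m\in L^1$ is real, then as $T\to\infty$,*
$$\sup_{u\in\mathcal B}\frac1T\int_0^T(m*u)^2\to\sup_S\int|\hat m|^2dS .$$

PROOF. Multiply $U$ by an independent $\pm1$ telegraph process with covariance $e^{-\eta|x|}$. This convolves $S$ with a Cauchy density. Letting $\eta\to0$ proves (a).

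In (b), the left side is at least the right side, as is seen by taking expectations. Conversely, translate a nearly maximizing $u$ by an amount uniform on $[0,T]$. The resulting laws on the compact space $\mathcal B$ have weak limit points, and these are translation invariant. Since $u\mapsto(m*u)(0)^2$ is continuous on $\mathcal B$, the claim follows. □

The next lemma concerns incomplete polynomials in the sense of Lorentz (1977).

**LEMMA 6.2.** *For each $a_0>1$ there is an integer $K$ with the following property. For every $m\ge1$ there is a real polynomial $Q_m(y)$, divisible by $y^m$ and of degree at most $Km$, such that*
$$|Q_m(a^2)-a|\le\tfrac12(1-a)^2,\qquad0\le a\le a_0 .$$

PROOF. With $y=a^2$,
$$a=\frac{1+y}2-\frac{(1-y)^2}{2(1+\sqrt y)^2}.$$
Approximate $(1+\sqrt y)^{-2}$ uniformly on $[0,a_0^2]$ by a polynomial. This gives a polynomial $Q$ with $|Q(y)-a|\le(1-a)^2/8$.

Take an integer $N\ge2a_0^2$ and put $\tau(y)=1-(1-y)^2(1-y/a_0^2)^N$. Then $\tau(0)=0$. Since $|1-y|<e^y$ for $y>0$, we have $0<\tau\le1$ on $(0,a_0^2]$. Also $1-\tau\le(1+a_0)^2(1-a)^2$. Let $\tau_0>0$ be the minimum of $\tau$ over $1/5\le a\le a_0$.

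Let $\chi_m(y)$ be the probability of at least $m$ successes in $K_0m$ independent trials with success probability $\tau(y)$. This is a polynomial divisible by $y^m$, of degree at most $(N+2)K_0m$. If $K_0\tau_0\ge2$ and $a\ge1/5$, Chebyshev's inequality gives
$$1-\chi_m\le\frac{4(1-\tau)}{K_0m\tau}\le\frac{4(1+a_0)^2}{K_0\tau_0}(1-a)^2 .$$
For $K_0$ large, depending only on $a_0$, it follows that $a(1-\chi_m)\le\frac38(1-a)^2$. The same inequality holds for $a\le1/5$, where $a\le\frac38(1-a)^2$.

Put $Q_m=\chi_mQ$. Then $|Q_m-a|\le|Q-a|+a(1-\chi_m)\le\frac12(1-a)^2$. □

PROOF OF THEOREM 4.1. Fix an even Schwartz function $\beta$ with $0\le\hat\beta\le1$, with $\hat\beta=1$ on $[-1,1]$ and with $\hat\beta=0$ outside $[-2,2]$. Let $a_0=(\pi/2)\|\beta\|_1$, take $K$ from Lemma 6.2, and put $\delta=1/(4K+4)$. We prove the theorem with $r=(1+\delta)/(1-\delta)$. By a change of scale the band may be taken to be $[1-\delta,1+\delta]$.

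Define $\phi$ by $\hat\phi(\omega)=\hat\beta((\omega-1)/\delta)$, so that $\|\phi\|_1=\|\beta\|_1$. The process
$$Z=\frac\pi2\,\phi*U$$
is stationary and bounded by $a_0$. Each of its paths has spectrum in $[1-2\delta,1+2\delta]$. Write $Z(0)=ae^{i\vartheta}$ with $a\ge0$.

For $m\ge1$ and $0\le l\le Km$, the spectrum of each path of $Z^{2m+l}\bar Z^{\,l}$ lies in a fixed compact interval with left endpoint $2m(1-2\delta)-4\delta l>0$. Convolve with a Schwartz function of integral 1 whose transform vanishes near that interval. The result is zero, and taking expectations gives $E\,Z(0)^{2m}|Z(0)|^{2l}=0$. Thus $E\,Q_m(a^2)e^{2im\vartheta}=0$, and Lemma 6.2 gives

$$|E\,a\cos2m\vartheta|\le\tfrac12E(1-a)^2,\qquad m\ge1 .$$

In the expansion
$$|\cos\vartheta|=\frac2\pi+\frac4\pi\sum_{m\ge1}\frac{(-1)^{m+1}}{4m^2-1}\cos2m\vartheta,$$
the coefficients of the nonconstant terms have absolute sum $2/\pi$. Therefore

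$$E|\operatorname{Re}Z(0)|\le\frac2\pi Ea+\frac1\pi E(1-a)^2=\frac{1+Ea^2}\pi. \tag{14}$$

Let $I=\int\hat\phi\,dS$. Then $Ea^2=(\pi^2/4)\int\hat\phi^2dS\le\pi^2I/4$. If $g$ is a centered normal density, then $|g*U|\le1$, and so
$$\frac\pi2\int\hat g\hat\phi\,dS=E\,(g*U)(0)\operatorname{Re}Z(0)\le E|\operatorname{Re}Z(0)| .$$
Let the variance of $g$ tend to 0 and use (14). We obtain $\pi I/2\le1/\pi+\pi I/4$, that is, $I\le4/\pi^2$. Since $S$ is even, the two-sided band has mass at most $2I\le8/\pi^2$. The case of equality follows from the Fourier series of the square wave. □

PROOF OF PROPOSITION 4.2. Let $\phi(x)=e^{ix}$ on $[-\pi/2,\pi/2]$ and $\phi=0$ elsewhere. For $u\in\mathcal B$,
$$\Big|\int u\phi\Big|\le\max_\vartheta\int_{-\pi/2}^{\pi/2}|\cos(x-\vartheta)|\,dx=2 .$$
We have $|\hat\phi(\omega)|^2=4\cos^2(\pi\omega/2)/(\omega-1)^2$, whose even part is $4W/\kappa_0$. This proves the first assertion.

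It also shows that $W\ge\kappa_0|\hat\phi|^2/8=(\sin z/z)^2$, where $z=\pi(\omega-1)/2$. Part (b) now follows from $\sin z/z\ge1-z^2/6$, from $\pi^2/24<1/2$, and from $(1-t^2/2)(1+t)\ge1$ on $[0,1]$.

For (a), put $y=\omega^2$. The product formula for the cosine gives
$$W=\kappa_0(1+y)\prod_{j=3,5,\dots}(1-y/j^2)^2 .$$
Here $\sum j^{-2}=\pi^2/8-1<1/4$, so $W\ge\kappa_0(1+y)(1-y/4)^2>\kappa_0$. With $d=\pi^2/2-4$,
$$\frac{\omega W'}W=\frac{2y}{1+y}-4\sum_j\frac y{j^2-y}\le\frac{2y}{1+y}-dy-\frac{4y^2}{81}.$$
For $y\le0.1$ this is at most $1/5$. For $y>0.1$ it is at most $(\sqrt2-\sqrt d)^2-0.0004<1/5$, since $(\sqrt2-\sqrt d)^2<0.2002$. Integrating from $\omega$ to 1 gives $W(\omega)\ge\omega^{1/5}$. □

In the remaining proofs we allow $f^{(p)}$ to be any measurable function bounded by $L$ when the estimate is linear. This does not change the maximal risk, because approximating $f^{(p)}$ in $L^1$ approximates $f$ and $f^{(\nu)}$ uniformly.

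PROOF OF THEOREM 3.1. Let $k$ be supported in $[-\ell,\ell]$, and let $n$ be so large that $b=b_n<1/(2p\ell)$. Put $e_j=(-1)^{j-1}j\binom{p+1}{j+1}$. A difference of order $p+1$ annihilates $x^{l+1}$ for $0\le l<p$. Applying it at the points $-1,0,\dots,p$ gives $\sum_{j=1}^pe_jj^l=(-1)^l$. Hence the extension
$$\bar f(-t)=\sum_je_jf(jt),\qquad\bar f(1+t)=\sum_je_jf(1-jt),\qquad0<t\le1/p,$$
has $p-1$ continuous derivatives, and its $p$th derivative is bounded by a multiple of $L$.

With $k_b=b^{-1}k(\cdot/b)$, a change of variable shows that $\int_0^1K_b(x,t)f(t)\,dt=k_b*\bar f(x)$. By Taylor's formula,

$$\int_0^1\partial_x^\nu K_b(x,t)f(t)\,dt-f^{(\nu)}(x)=b^q\,m_b*\bar f^{(p)}(x). \tag{15}$$

Here $m$ is bounded and supported in $[-\ell,\ell]$, and $|\hat m|^2=M_{\hat k}$.

The error of (6) is unchanged when a polynomial of degree less than $p$ is added to $f$. We may thus assume that $f^{(j)}(0)=0$ for $j<p$, so that $|f|,|f'|\le L$. The error of a Riemann sum is at most $1/n$ times the total variation of the integrand. So $Af$ differs from the integral in (15) by $O(n^{-1}b^{-\nu-1})=O(b^{p+q})$.

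For the same reason, $\|Q^{(\nu)}-AQ\|_\infty=O(b^{p+q})\|Q\|_\infty$ for polynomials $Q$ of degree less than $p$. Since $E\|\Pi y\|_\infty^2=O(1)$, the difference $g_n-Ay$ has mean square $o(\rho_n)$, uniformly in $x$ and $f$.

The variance of $Ay(x)$ and the square of (15) are $O(\rho_n)$ everywhere. Thus the two boundary strips of width $\ell b$ contribute $o(\rho_n)$ to the risk. Between them the variance is $\rho_n\{V(\hat k)+o(1)\}$, and (15) involves only $f^{(p)}$ on $[0,1]$. By Lemma 6.1, the supremum of its squared integral there is $\rho_n\{B(\hat k)+o(1)\}$. This proves the first part.

For the second part, first redefine $\lambda$ to be 1 for $|\omega|<\eta$ and 0 for $|\omega|>1/\eta$. This change is small in $V$ and increases $B$ by at most $\eta^{2q}$.

Next average $\lambda(h\,\cdot)$ against a smooth probability density in $h$ concentrated near 1. This change is also small in $V$. By convexity and scaling it multiplies $B$ by at most a factor close to 1. The result is smooth, compactly supported and equal to 1 near the origin, so it is the transform of an even Schwartz function $k_0$.

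Finally, cut off $k_0$ smoothly far from the origin, and restore its moments of order less than $p$ by adding a small combination of fixed even test functions. This gives $k\in\mathcal K$ arbitrarily close to $k_0$ in the Schwartz topology. By Taylor's formula $|\hat k-\hat k_0|/|\omega|^q$ is uniformly small. Hence so is $M_{\hat k}-M_{\hat k_0}$, and $B(\hat k)$ is close to $B(\hat k_0)$. □

It is now convenient to change units. Given $\gamma>0$, put $b=\gamma^{1/(2p+1)}b_n$, $T=1/b$ and $\Delta=T/n$, and replace $f(x)$ by $\gamma^{1/2}f(bx)/(Lb^p)$. The curve is then defined on $[0,T]$ and satisfies $|f^{(p)}|\le\gamma^{1/2}$. It is observed at the points $j\Delta$ with error variance $1/\Delta$. The risk per unit length is $\gamma^\alpha/\rho_n$ times the original risk. We call these the *$\gamma$-units*.

PROOF OF THEOREM 3.2. The filters form a Hilbert space with squared norm $V$. The functional $B$ is convex, and it is lower semicontinuous by Fatou's lemma. Hence
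$$C\le J\Big(\frac{\lambda+\mu}2\Big)\le\frac{J(\lambda)+J(\mu)}2-\frac{V(\lambda-\mu)}4 .$$
Every minimizing sequence therefore converges to a unique minimizer $\lambda^*$. Neither reflection of $\omega$ nor projection of the values onto $[0,1]$ increases $J$. So $\lambda^*$ is even, with values in $[0,1]$. Theorem 3.1 now gives $\limsup R_n^L/\rho_n\le C$.

For the lower bound we average over translations, as in the Hunt–Stein argument. Use the units with $\gamma=1$, and let $g_n=\sum w_j(x)y_j$ have finite maximal risk. For almost every $x$ it must be unbiased for all polynomials of degree less than $p$. Its bias at such an $x$ is then $\int m_xf^{(p)}$, for a bounded $m_x$ supported in $[0,T]$.

Define $\lambda_x(\omega)=0$ for $|\omega|>\pi/\Delta$, and otherwise
$$\lambda_x(\omega)=(i\omega)^{-\nu}\sum_jw_j(x)e^{i\omega(j\Delta-x)} .$$
By Parseval's relation, the variance at $x$ is $V(\lambda_x)$. Applying the bias formula to exponentials shows that $|\hat m_x|^2=M_{\lambda_x}$ for $|\omega|\le\pi/\Delta$. Outside this range $M_{\lambda_x}\le(\Delta/\pi)^{2q}$.

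Let $f^{(p)}$ be a signal with spectral density $s$. The expected squared bias at $x$ is then at least $\int M_{\lambda_x}s-(\Delta/\pi)^{2q}$. Put $\bar\lambda=T^{-1}\int_0^T\lambda_x\,dx$. Average over $x$, apply Jensen's inequality, and take the supremum over $s$. This gives

$$\frac{R(g_n)}{\rho_n}\ge J(\bar\lambda)+\frac1T\int_0^TV(\lambda_x-\bar\lambda)\,dx-\Big(\frac\Delta\pi\Big)^{2q}. \tag{16}$$

Since $\Delta\to0$, we have $\liminf R_n^L/\rho_n\ge C$. If the left side of (16) tends to $C$, then $\bar\lambda$ is a minimizing sequence and the integral tends to 0. Hence $T^{-1}\int V(\lambda_x-\lambda^*)\,dx\to0$, which implies (8). □

PROOF OF THEOREM 3.3. We first prove the lower bound. For $s\ge0$, minimizing separately at each frequency gives

$$V(\lambda)+\int M_\lambda s\ge\int\frac{\omega^{2\nu}s}{\omega^{2p}+2\pi s}\,d\omega. \tag{17}$$

Let $s_1(\omega)=(2\pi)^{-1}|\omega|^{p+\nu}(1-|\omega|^q)_+$, which has integral $\gamma_0$, and let $s_2(\omega)=s_1(\omega/3)/27$. Take $\Omega$ in (12) to have density $2s_1/\gamma_0$ on $(0,1)$. Then for every filter
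$$\frac{\gamma_0}{\kappa_0}B(\lambda)\ge\int M_\lambda(s_1+s_2).$$

For $s=s_1$ the right side of (17) equals $\gamma_0/\alpha$. Put $D=\omega^{2p}+2\pi s_1=\max(|\omega|^{p+\nu},\omega^{2p})$, and note that $2\pi s_2\le D/81$. Adding $s_2$ to $s_1$ increases the integrand by
$$\frac{\omega^{2p+2\nu}s_2}{D(D+2\pi s_2)}\ge\frac{81}{82}\min(1,\omega^{-2q})\,s_2 .$$
By (4) and (2), the infimum of $V+(\gamma_0/\kappa_0)B$ is $(\kappa/\kappa_0)^\alpha\gamma_0/\alpha$. Therefore

$$\Big(\frac\kappa{\kappa_0}\Big)^\alpha\ge1+\frac{9\alpha}{82}\,E\min\{1,(3\Omega)^{-2q}\}. \tag{18}$$

The expectation is at least $9^{-q}$, and $1+\alpha x\ge(1+x)^\alpha$ for $x\ge0$. This proves the first inequality in (9).

We turn to the upper bounds. With $v=2\nu+1$,

$$V\big((1-|\omega|^z)_+\big)=\frac{2z^2}{\pi v(v+z)(v+2z)},\qquad z>0. \tag{19}$$

The function $M_{\lambda_F}$ vanishes for $|\omega|<\theta$. It is at most 1 for $\theta\le|\omega|\le1/\theta$ and at most $\theta^{2q}$ beyond. Theorem 4.1 gives $B(\lambda_F)\le\kappa_0+\theta^{2q}$. Also
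$$V(\lambda_F)-V(\lambda_P)\le\frac2\pi\int_0^\theta\omega^{2\nu+q}\,d\omega=\frac{2\theta^{v+q}}{\pi(v+q)} .$$
By (7) and (19),
$$\kappa(\lambda_F)\le(\kappa_0+\theta^{2q})\exp\{2(v+2)\theta^{v+q}\}.$$
Since $(v+2)\theta^v$ is bounded, (9) follows.

The function $M_{\lambda_P}=\min(1,\omega^{-2q})$ is continuous and is largest at 0. The constant signal and Lemma 6.1(a) give $\kappa(\lambda_P)=B(\lambda_P)=1$.

To improve on it, put $W_\eta=1-\eta+\eta W/\kappa_0$ with $0<\eta<1$. Then $\int W_\eta\,dS\le1$. By Proposition 4.2(a) and continuity, $W_\eta>1$ on an interval $(0,\omega_1]$, where $\omega_1>1$ does not depend on $\eta$. For small $\eta$ we thus have $\omega^{2q}W_\eta\ge1$ whenever $|\omega|\ge1$. The filter $\lambda=(1-|\omega|^qW_\eta^{1/2})_+$ then has $M_\lambda\le W_\eta$ and $V(\lambda)<V(\lambda_P)$. Hence $\kappa<1$.

Next, $M_{\lambda_R}=\min(|\omega|^{1/5},\omega^{-2q})$. By Proposition 4.2 this is at most $\min(W,1)$ for $|\omega|\le2$, and it is at most $4^{-q}$ elsewhere. So $M_{\lambda_R}\le(1-4^{-q})W+4^{-q}$, and

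$$B(\lambda_R)\le\kappa_0+(1-\kappa_0)4^{-q}. \tag{20}$$

The logarithmic derivative of (19) in $z$ is at most $3v/(2z^2)$. With (7), this proves (10).

Finally let $\nu=0$. For $p\ge3$, (9) and (10) give
$$\Big\{\frac{\kappa(\lambda_R)}\kappa\Big\}^\alpha\le\exp\Big\{\frac{0.3/p+0.24\cdot4^{-p}}{2p+1}\Big\}<1.015 .$$
For $p=2$, (19) and (20) give $\kappa(\lambda_R)^{1/5}<0.9816$. In this case $\Omega$ has density $\frac{15}2(\omega^2-\omega^4)$, and the expectation in (18) is $17/81$. Thus $\kappa^{1/5}>0.9632$, and the ratio is less than 1.02. □

PROOF OF THEOREM 3.4. We first improve a kernel estimate by projection. Let $\lambda$ be a real even filter with $J(\lambda)<\infty$. Let $\phi$ be a real Schwartz function with $|\omega^q\hat\phi|\le1$, and let $\zeta$ be standard normal. We claim that

$$\gamma^\alpha\limsup\frac{R_n}{\rho_n}\le V(\lambda)+\gamma B(\lambda)-E\big(\tau|\zeta|-\gamma^{1/2}\|\phi\|_1\big)_+^2, \tag{21}$$

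where $\tau^2=(2\pi)^{-1}\int\omega^{2p}|\hat\phi|^2\lambda^2$.

By Theorem 3.1 and approximation of $\phi$, we may suppose that $\lambda=\hat k$ with $k\in\mathcal K$ and that $\phi$ has compact support. In the $\gamma$-units, let $g_n$ be the estimate (6) with bandwidth 1. Its maximal risk per unit length tends to $V(\lambda)+\gamma B(\lambda)$.

Let $\tilde g_n$ be the projection of $g_n$ in $L^2[0,T]$ onto the closed convex set $\{g:\|g^{(q)}\|_\infty\le\gamma^{1/2}\}$. This set contains $f^{(\nu)}$, so
$$\|\tilde g_n-f^{(\nu)}\|^2\le\|g_n-f^{(\nu)}\|^2-\|g_n-\tilde g_n\|^2 .$$
Put $\psi=\phi^{(q)}$, and let $I_T$ be $[0,T]$ with a sufficiently large fixed length removed at each end. On $I_T$ we have $|\psi*\tilde g_n|\le\gamma^{1/2}\|\phi\|_1$. Since $|\hat\psi|\le1$,
$$\|g_n-\tilde g_n\|^2\ge\int_{I_T}\big(|\psi*g_n|-\gamma^{1/2}\|\phi\|_1\big)_+^2 .$$
On $I_T$, the variable $\psi*g_n(x)$ is normal, and its variance tends uniformly to $\tau^2$. The expectation of the integrand is an even convex function of the mean, so it is smallest at mean 0. This proves (21).

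Take $\gamma=1$ and $\lambda=\lambda^*$, and let $\phi$ be a small multiple of a normal density. By (13), $B(0)=\infty$, so $\lambda^*\ne0$ and $\tau>0$. This proves the first assertion.

Now let $\nu=0$ and $p\ge6$. Take $\lambda=\lambda_R$ and $\gamma=\gamma_0/\kappa_0$, which is of order $1/p$. By (18), (19) and (20),
$$\frac p{\pi(p+1)}\le\gamma^\alpha C\le V(\lambda_R)+\gamma B(\lambda_R)\le\frac p{\pi(p+1)}+O(p^{-2}).$$
With $\beta$ as in the proof of Theorem 4.1, let $\hat\phi(\omega)=\hat\beta(p(|\omega|-1)+3)$. Then $\|\phi\|_1\le2\|\beta\|_1$ and $|\omega^p\hat\phi|\le1$.

On $[1-4/p,1-2/p]$ we have $\hat\phi=1$, and $\omega^{2p}\lambda_R^2$ is bounded below by a positive absolute constant. So $\tau^2$ is at least a positive multiple of $1/p$, and so is the expectation in (21). This gives the upper bound in (11) for large $p$. The first assertion covers the finitely many other values.

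For the lower bound in (11) we may assume $p>10$. Use the $\gamma$-units with $\gamma=82/p$. Put $N=\lfloor T/(2\pi p)\rfloor$, $\omega_l=2\pi l/T$ and
$$d_{jl}=e^{-(p-j)/2}\,(1-|l-jN|/N)_+,\qquad1\le j\le p .$$
Consider the random curve
$$f(x)=\sqrt{\frac2T}\operatorname{Re}\sum_{l\ge1}z_le^{i\omega_lx},\qquad z_l=\frac{\omega_l^{-p}}{\sqrt{2N}}\sum_{j=1}^pd_{jl}\sum_{m=0}^{2N-1}\xi_{jm}e^{-i\pi lm/N}.$$
The real and imaginary parts of the $\xi_{jm}$ are independent, with density $\pi^{-1}\cos^2(x/2)$ on $[-\pi,\pi]$. This density has Fisher information 1.

In $f^{(p)}$, the sum over $l$ that multiplies $\xi_{jm}$ has modulus $e^{-(p-j)/2}F_N(2\pi x/T-\pi m/N)$, where $F_N\ge0$ is the Fejér kernel. These $2N$ values of $F_N$ add up to $2N$. Hence
$$|f^{(p)}|^2\le\frac2T\cdot2N\cdot2\pi^2\,(1-e^{-1/2})^{-2}<\frac{82}p,$$
and $f$ belongs to the class.

For large $n$, the sines and cosines in $f$ are orthonormal both in $L^2[0,T]$ and on the design with weights $\Delta$. The problem therefore reduces to estimating $z=G\xi$, regarded as a real vector, in standard normal noise. For each $j$, the weights $d_{jl}$ are supported on fewer than $2N$ consecutive values of $l$. So $GG'$ is diagonal, and each of the numbers $\tau_l^2=\omega_l^{-2p}\sum_jd_{jl}^2$ occurs on its diagonal twice.

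The van Trees inequality [Van Trees (1968); see also Gill and Levit (1995)] bounds the Bayes mean square error matrix below by the inverse of the sum of the prior and data information matrices. For $\xi$ this inverse is $(I+G'G)^{-1}$. The Bayes risk for $z$ is thus at least
$$\operatorname{tr}G(I+G'G)^{-1}G'=2\sum_l\frac{\tau_l^2}{1+\tau_l^2}\ge2\sum_{N<l\le pN}(1-\tau_l^{-2}).$$

If $(j-1)N<l\le jN$ with $2\le j\le p$, then $\omega_l^{2p}\le(j/p)^{2p}\le e^{-2(p-j)}$. Also $d_{j-1,l}^2+d_{jl}^2\ge e^{-(p-j+1)}/2$. So $\tau_l^{-2}\le2e^{1-(p-j)}$, and these bounds sum over $j$ to less than 9. The Bayes risk is therefore at least $2N(p-10)$. Dividing by $T$,
$$\gamma^\alpha\liminf\frac{R_n}{\rho_n}\ge\frac{1-10/p}\pi .$$
On the other hand, the indicator of $[-1,1]$ in (4) gives $\gamma^\alpha C\le1/\pi+82/p$. It follows that $\liminf R_n/R_n^L\ge1-268/p$. □
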